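\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Bayesian leave-one-out cross-validation at the cost of one fit: dimension-free algorithms and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

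\begin{document}
\maketitle

\begin{abstract}
Bayesian leave-one-out cross-validation (LOO-CV) involves $n$ posterior distributions, and a basic question is whether it can be carried out for the price of one.
Importance sampling needs only one sampler, but even for the mixture estimator of Silva and Zanella the asymptotic variance can grow almost linearly in $n$.
Here we determine the cost of the problem, up to logarithmic factors, for well-conditioned log-concave models, counting every gradient evaluation spent on sampling.
For i.i.d.\ data, a new multilevel estimator computes all $n$ LOO predictive densities to root mean squared error $\eps$ with $O(\eps^{-2}\log^5(1/\eps))$ evaluations.
This bound involves neither $n$ nor the dimension, and it allows for misspecification and high leverage.
The exponent $2$ is optimal, and is already necessary for in-sample predictions.
For arbitrary fixed data the answer is instead $n\eps^{-2}$: the same estimator attains it, and no method based on likelihood and gradient evaluations does better, even when the full posterior is essentially known in advance.
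\end{abstract}

\section{Introduction}\label{sec:intro}
Let $z=(z_1,\dots,z_n)$ be a dataset, modelled through a parameter $\theta\in\R^d$ with posterior
\begin{equation}\label{eq:model}
p(\theta|z)\propto p(\theta)\prod_{j=1}^n e^{-\ell_j(\theta)}\,,\qquad \ell_j(\theta)=\ell(z_j,\theta)\,.
\end{equation}
In regression, $z_j=(x_j,y_j)$ and $e^{-\ell_j(\theta)}$ is the likelihood of the response $y_j$.
Writing $z_{-i}$ for the data without $z_i$, the objects of Bayesian LOO-CV are the predictive densities and their logarithmic score,
\begin{equation}\label{eq:targets}
\mu_i=\int e^{-\ell_i(\theta)}p(\theta|z_{-i})\,d\theta\quad (i=1,\dots,n)\,,\qquad \psi=\sum_{i=1}^n\log\mu_i\,.
\end{equation}
The score is used to compare models, and the individual terms to combine models and to detect discordant observations.

Sampling each LOO posterior separately multiplies the cost of an analysis by $n$.
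The classical remedy is to reweight draws from $p(\theta|z)$ \citep{gelfand}, but the weights often have infinite variance \citep{peruggia,epifani}.
\citet{SZ} reweight draws from a mixture of the $n$ LOO posteriors instead. They prove that the asymptotic variance is then finite under minimal conditions, and that in suitably scaled regression models it stays bounded as $d\to\infty$ with $n$ fixed.
On this basis they argue that Bayesian LOO-CV should cost about as much as a single fit.
They leave open the two points on which that thesis depends: the regime where $n$ and $d$ grow together, and the cost of producing the draws.

This paper decides the thesis for well-conditioned log-concave models.
We measure cost by the total number of evaluations of the log-likelihood and its gradient.
Up to logarithmic factors, and to powers of two conditioning constants $\kappa$ and $R$ defined below, the number needed to estimate $\mu_1,\dots,\mu_n$ with root mean squared error $\eps$ is as follows.
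\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Data & Cost & Upper bound & Lower bound\\
\hline
i.i.d., from any distribution & $\eps^{-2}$ & Theorem \ref{thm:main}(a) & Theorems \ref{thm:lin} and \ref{thm:fixed}(b)\\
arbitrary and fixed & $n\,\eps^{-2}$ & Theorem \ref{thm:main}(b) & Theorem \ref{thm:fixed}(a)\\
\hline
\end{tabular}
\end{center}
The thesis is therefore true for sampled data and false for arbitrary data. The assumption that gives cross-validation its statistical meaning is also what removes the factor $n$ from its cost.
Both upper bounds are attained by one estimator, which uses no importance weights. It runs coupled Langevin dynamics on a tree of nested folds, and spends only a polylogarithmic number of gradient evaluations per fold and per draw.

Section \ref{sec:related} reviews earlier work.
Section \ref{sec:method} describes the estimator, Section \ref{sec:theory} analyses it, and Section \ref{sec:lower} gives the lower bounds.
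Sections \ref{sec:ext} and \ref{sec:disc} discuss extensions and limitations.
All proofs are in the Supplement.
Throughout, $|\cdot|$ is the Euclidean norm, $\|u\|_M^2=u^TMu$, $\preceq$ is the positive semi-definite order, and $\ee_1,\ee_2,\dots$ are the coordinate vectors.

\subsection{Computational approaches to Bayesian cross-validation}\label{sec:related}
Most work on \eqref{eq:targets} seeks to stabilise importance sampling, by smoothing the weights \citep{vehtari17}, transforming the draws \citep{paananen} or tempering \citep{bornn}.
The recent study of \citet{VB} adds error diagnostics, a balanced mixture estimator and a bridge sampling estimator based on refits.
Refits can be run in parallel \citep{cooper}, and the single number $\psi$ can be estimated from a random subset of its terms \citep{rischard,magnusson}.
To our knowledge, none of these methods has been shown to estimate all the $\mu_i$ at the Monte Carlo rate with a cost that is uniform in $n$ and $d$.

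Another approach replaces the LOO posteriors, or their modes, by deterministic approximations \citep{vehtari16,rad}. See also \citet{saenz} for high-dimensional limits of Bayesian generalized linear models with Gaussian designs.
The error of such approximations depends on the design and is not removed by further computation.
In conjugate linear regression, LOO-CV reduces to computing leverages, and all of these can be obtained from $O(\eps^{-2}\log n)$ linear solves by the method of \citet{spielman}. Our upper bound is a counterpart of this fact for models with no rank-one update formula.

For a single log-concave target, \citet{openai} obtain one approximate draw with $d^{o(1)}$ queries when the condition number is at most $2$. Applying such a sampler to each LOO posterior still leaves the factor $n$.
\citet{CPW} study when unadjusted Langevin has dimension-free bias in regression models. They show that for the worst direction this can fail when $n\asymp d$, and they also discuss typical directions. Our analysis relies on a held-out observation being a typical direction.

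Several ingredients of our construction are known.
Binary trees of folds were used by \citet{joulani} for incremental learners.
The outer estimator is multilevel Monte Carlo \citep{heinrich,giles08}, with level-dependent time horizons as in \citet{glynn} and \citet{giles20}.
Randomized telescoping sums appear in \citet{rhee}, and are applied to the drift of a diffusion by \citet{jacot}. Gradients are evaluated at random times by \citet{shen}.
Lemma \ref{lem:stab} is a dynamic version of the stability argument of \citet{bousquet}.
The new step is to use the fold size as the level, both inside the drift and in the outer estimator. This makes the time discretisation of all folds nearly free and keeps each draw independent of the observation it predicts.
The lower bounds borrow ideas from \citet{amsel} on matrix-vector queries and from \citet{ge} on normalizing constants.

\section{Computing all leave-one-out predictions jointly}\label{sec:method}
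After an affine change of variables, we write the prior as $p(\theta)\propto\exp(-|\theta|^2/2-V(\theta))$, so that Gaussian priors correspond to $V=0$.
The posterior that omits the observations in $A\subseteq\{1,\dots,n\}$ is proportional to $e^{-U_A}$, where
\[
U_A(\theta)=\tfrac12|\theta|^2+V(\theta)+\sum_{j\notin A}\ell_j(\theta)\,.
\]
\begin{definition}\label{def:query}
A \emph{query} at $(\theta,\omega)\in\R^d\times\R^n$ returns $V(\theta)$, $\nabla V(\theta)$, the vector $(\ell_j(\theta))_{j=1}^n$ and the weighted gradient $\sum_j\omega_j\nabla\ell_j(\theta)$.
An \emph{algorithm} is any randomized, adaptive procedure that accesses the model and the data only through queries. Its \emph{cost} is its expected number of queries.
\end{definition}
A query is one pass of automatic differentiation through the model, and takes $O(nd)$ operations in regression.
One query gives $\nabla U_A(\theta)$ for any $A$, and two give the gradient of the log mixture density of \citet{SZ}.

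\subsection{The tree sampler}\label{sec:tree}
For $l\geq0$ and $a\in\{0,\dots,2^l-1\}$ define the fold $A_{l,a}=\{j\in\{1,\dots,n\}: j\equiv a \bmod 2^l\}$.
The folds form a binary tree whose root contains all indices. Deep folds may be empty.
The fold of level $l$ that contains $i$ is denoted by $A_l(i)$, and it satisfies
\begin{equation}\label{eq:foldsize}
|A_l(i)\setminus\{i\}|\leq n2^{-l}\,.
\end{equation}
Let $(\xi(t))_{t\leq0}$ be a stationary Ornstein--Uhlenbeck process in $\R^d$, independent of the data, with $d\xi=-\xi\,dt+\sqrt2\,dW$ and hence $\xi(t)\sim N(0,\I_d)$.
Given $\xi$ and a smoothness constant $\kappa\geq1$, the \emph{tree sampler of depth $k\geq0$} is the following procedure.
\begin{itemize}
\item[(i)] Set $h=2^{-k}/(432\kappa)$ and $T=k+1$. Attach a vector $\delta_{l,a}=0\in\R^d$ to every node with $l\leq k$. Generate a Poisson process of rate $1/h$ on $[-T,0]$.
\item[(ii)] At each of its points $t$, in increasing order, draw $J$ uniformly from $\{0,\dots,2^k-1\}$ and put $a_l=J\bmod 2^l$. Set $g_{-1}=\xi(t)$ and compute
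\[
g_l=\nabla U_{A_{l,a_l}}\Big(\xi(t)+\sum_{m=0}^l\delta_{m,a_m}\Big)\qquad l=0,\dots,k\,.
\]
Once all these gradients are computed, update
\begin{equation}\label{eq:update}
\delta_{l,a_l}\leftarrow\delta_{l,a_l}-h\,2^l\,(g_l-g_{l-1})\qquad l=0,\dots,k\,.
\end{equation}
\item[(iii)] For $i=1,\dots,n$, return $\theta_i^{(k)}=\xi(0)+\sum_{l=0}^k\delta_{l,\,i\bmod 2^l}$.
\end{itemize}
There are at most $2^k$ distinct outputs. Including one query at each of them, a run costs at most
\begin{equation}\label{eq:runcost}
(k+1)T/h+2^k\leq 433\,\kappa\,(k+1)^2\,2^k\,.
\end{equation}

\begin{remark}[Independence from the held-out observation]\label{rmk:indep}
An update of a node uses only that node, its ancestors, and observations outside their folds.
Every fold on the path from the root to $A_k(i)$ contains $i$.
Hence $\theta_i^{(k)}$ is a function of $z_{-i}$ and of the random numbers alone.
A sampler that corrected a fit to the full data would not have this property.
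\end{remark}

\begin{remark}[Sharing the time discretisation]\label{rmk:share}
A node of level $l$ is visited with probability $2^{-l}$, so the mean updates \eqref{eq:update} telescope along each path, and every fold follows its own Langevin drift on average.
The root is updated about $\kappa T2^k$ times and a leaf only about $\kappa T$ times.
Informally, a leaf can take such large steps because it only tracks the small effect of the $n2^{-k}$ observations that separate it from its parent.
\end{remark}

\subsection{Multilevel estimators}\label{sec:ml}
We treat any LOO expectation $\mu_i(\varphi)=\int\varphi(z_i,\theta)p(\theta|z_{-i})d\theta$. The choice $\varphi=e^{-\ell}$ gives $\mu_i$.
For $k\geq1$, run the samplers of depths $k$ and $k-1$ with the same $\xi$ and otherwise independent random numbers, and set
\[
Z_{i,k}=\varphi(z_i,\theta_i^{(k)})-\varphi(z_i,\theta_i^{(k-1)})\,.
\]
For $k=0$ set $Z_{i,0}=\varphi(z_i,\theta_i^{(0)})$.
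Given a maximal depth $L$, the estimator is
\begin{equation}\label{eq:est}
\hat\mu_i(\varphi)=\sum_{k=0}^L\frac1{S_k}\sum_{s=1}^{S_k}Z_{i,k}^{(s)}\,,\qquad S_k=(L+1)2^{L-k}\,,
\end{equation}
where the replicates use independent random numbers, including $\xi$, for different $(k,s)$.
The same runs serve all $i$. We write $\hat\mu_i$ when $\varphi=e^{-\ell}$.
Thus \eqref{eq:est} uses many draws from cross-validation with few folds, and corrects them with fewer and fewer draws as the number of folds doubles.
Section \ref{sec:impl} in the Supplement gives implementation details.

\section{Analysis of the multilevel estimator}\label{sec:theory}
Fix constants $\kappa,R\geq1$. Our assumption on the model is the following.
\begin{itemize}
\item[(A1)] The functions $V$ and $\ell(z,\cdot)$, for every possible observation $z$, are non-negative, convex and differentiable. The gradient $\nabla V$ is $\kappa$-Lipschitz, and there are positive semi-definite matrices $M(z)$ such that
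\[
\ell(z,\theta+u)\leq\ell(z,\theta)+u^T\nabla\ell(z,\theta)+\tfrac12\|u\|_{M(z)}^2\qquad\hbox{for all }\theta,u\in\R^d.
\]
\end{itemize}
Non-negativity of $\ell$ means that the likelihood is bounded and scaled to be at most one.
Write $M_j=M(z_j)$ and
\[
G=\Big\{\sum_{j=1}^nM_j\preceq\kappa\I_d\Big\}\,,\qquad G_i=\Big\{\sum_{j\neq i}M_j\preceq\kappa\I_d\Big\}\supseteq G\,.
\]
The event $G$ says that the constant used in the step size is a valid smoothness bound for the observed data.
We consider two alternative assumptions on the data. In both, $\xi_0\sim N(0,\I_d)$ is independent of $z$ and we require $\E[V(\xi_0)]\leq nR$.
\begin{itemize}
\item[(A2)] \emph{Sampled data.} The $z_j$ are independent, with $n\,\E[M_j]\preceq\kappa\I_d$ and $\E[\ell_j(\xi_0)]\leq R$ for all $j$.
\item[(A3)] \emph{Fixed data.} The $z_j$ are deterministic, $G$ holds, and $\sum_j\E[\ell_j(\xi_0)]\leq nR$.
\end{itemize}
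For i.i.d.\ data, the matrix inequality in (A2) is just the population version of $G$.
Neither assumption requires the model to be correct.

\begin{remark}[High-dimensional regression]\label{rmk:reg}
Suppose that $\ell_j$ is a non-negative convex function of $x_j^T\theta$ with second derivative at most $b$, as in linear, logistic and probit regression. Then $M_j=b\,x_jx_j^T$ and $\E[\ell_j(\xi_0)]\leq\E[\ell_j(0)]+b\,\E|x_j|^2/2$.
\citet{SZ} consider coefficients with prior variance $c/d$ and a design matrix $X$ with independent standardized entries with bounded fourth moments.
In our scaling $x_j$ is $\sqrt{c/d}$ times a row of $X$, so $n\E[M_j]=bc(n/d)\I_d$ and $\E|x_j|^2=c$.
Moreover $\E\|X\|_{op}\leq C(\sqrt n+\sqrt d)$ \citep{latala}.
Hence, if $\E[\ell_j(0)]$ is bounded and $n=O(d)$, then (A2) holds with constant $\kappa$ and $R$, and $\Pb(G)$ is as close to one as we wish for a large enough constant $\kappa$.
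Independence between the coordinates of $x_j$ plays no role in our results.
\end{remark}

\subsection{Dimension-free error bounds}
Call $\varphi$ \emph{admissible} if it takes values in $[0,1]$ and $|\varphi(z,\theta)-\varphi(z,\theta')|\leq\|\theta-\theta'\|_{M(z)}$.
The likelihood $e^{-\ell}$ is admissible under (A1), by Lemma \ref{lem:self}.
Our main result is the following.
\begin{theorem}\label{thm:main}
Assume (A1) and let $\varphi$ be admissible. For all $n,d\geq1$ and $L\geq0$, the $n$ estimators \eqref{eq:est} have total cost at most $650\,\kappa(L+1)^42^L$. Moreover:\\
(a) under (A2), for every $i$,
\[
\E\big[\one_G\,(\hat\mu_i(\varphi)-\mu_i(\varphi))^2\big]\leq336\,\kappa^2R\,(L+1)2^{-L}\,;
\]
(b) under (A3),
\[
\frac1n\sum_{i=1}^n\E\big[(\hat\mu_i(\varphi)-\mu_i(\varphi))^2\big]\leq1344\,n\,\kappa^4R\,(L+1)2^{-L}\,.
\]
\end{theorem}
Let $\eps\in(0,1/2]$, and take the smallest $L$ for which the right-hand side is at most $\eps^2$. The cost is then at most
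\begin{equation}\label{eq:costs}
C\,\kappa^3R\,\eps^{-2}\log^5(\kappa R/\eps)\ \hbox{ under (A2)}\,,\qquad
C\,n\,\kappa^5R\,\eps^{-2}\log^5(n\kappa R/\eps)\ \hbox{ under (A3)}\,,
\end{equation}
with $C$ an absolute constant.
These bounds include burn-in and discretisation error, and the targets are the exact LOO quantities of the observed dataset.
In the setting of Remark \ref{rmk:reg}, all $n$ predictive densities are obtained in $O(nd\,\eps^{-2}\log^5(1/\eps))$ operations, which is linear in the size of the design matrix.

\subsection{Accuracy of the tree sampler}
Theorem \ref{thm:main} rests on the fact that one run of the sampler is close to exact draws from all the LOO posteriors.
\begin{theorem}\label{thm:sampler}
Assume (A1) and either (A2) or (A3). For each $i$ there is a random vector $\theta_i^*$, a function of $\xi$ and $z_{-i}$ only, whose law given the data is $p(\theta|z_{-i})$, such that for all $k\geq0$:\\
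(a) under (A2), $\E[\one_{G_i}|\theta_i^{(k)}-\theta_i^*|^2]\leq48\,\kappa R\,n\,(k+1)2^{-k}$ for every $i$;\\
(b) under (A3), $n^{-1}\sum_i\E|\theta_i^{(k)}-\theta_i^*|^2\leq192\,\kappa^3R\,n\,(k+1)2^{-k}$.
\end{theorem}
The Euclidean error is of the same order in both cases. The difference lies in its direction.
Under (A2) the error is independent of $z_i$, so its squared $M_i$-norm is on average at most $\kappa/n$ times its squared length.
Under (A3) it may be aligned with $z_i$.

Taking $2^k$ slightly larger than $n$ gives a further consequence. For bounded $\kappa$ and $R$, and in any dimension, one can sample all $n$ LOO posteriors to a fixed average Wasserstein accuracy with $O(\log^3n)$ queries per posterior.

\subsection{Errors on the logarithmic scale}
Fix $\eps\in(0,1/2]$ and $L$ with $336\kappa^2R(L+1)2^{-L}\leq\eps^2$. Let $\tilde\mu_i$ be the projection of $\hat\mu_i$ onto $[\eps,1]$, and let $\hat\psi=\sum_i\log\tilde\mu_i$.
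We say that the data are \emph{drawn from the model} if the $x_j$ are i.i.d., a parameter $\theta_0$ is drawn independently from the prior, and the $y_j$ are then drawn independently with densities $y\mapsto e^{-\ell((x_j,y),\theta_0)}$ with respect to some measure $\lambda$.
\begin{corollary}\label{cor:log}
Assume (A1).\\
(a) Under (A2), for all $i$, $s\in(0,1]$ and $\tau\in[\eps,1)$,
\[
\Pb\big(G,\ |\log\tilde\mu_i-\log\mu_i|>s\big)\leq\frac{4\eps^2}{s^2\tau^2}+\Pb(\mu_i<\tau)\,,\qquad \Pb(\mu_i<\tau)\leq\frac{4\kappa R}{\log(1/\tau)}\,.
\]
(b) Suppose that the data are drawn from the model, that $M$ depends only on the covariates, and that the moment bounds of (A2) hold under this joint law. For binary responses,
\[
\E\big[\one_G\,|\hat\psi-\psi|\big]\leq6\,n\,\eps\log(e/\eps)\,.
\]
For linear regression, with $V=0$, $\ell=(y-x^T\theta)^2/2$ and $M=xx^T$, the same quantity is at most $C\sqrt\kappa\,n\,\eps\log^{3/2}(e/\eps)$ for an absolute constant $C$.
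\end{corollary}
By part (a), the error of $\log\tilde\mu_i$ on $G$ is of order $\eps$ in probability, uniformly in $n$ and $d$, under any misspecification.
Part (b) shows that small values of $\mu_i$ do little harm when the model is correct.

\subsection{Comparison with the mixture estimator}
The estimator of \citet{SZ} is self-normalized importance sampling with proposal $q_{mix}(\theta)\propto p(\theta|z)\sum_je^{\ell_j(\theta)}$.
They show that, with exact i.i.d.\ draws, its relative asymptotic variance is
\begin{equation}\label{eq:av}
AV_i^{(mix)}=\int\frac{(p(\theta|z)-p(\theta|z_{-i}))^2}{q_{mix}(\theta)}\,d\theta\,.
\end{equation}
The following example shows that this is not bounded uniformly in $n$ under our assumptions.
\begin{proposition}\label{prop:mix}
Fix $a>1$. Let $V=0$ and $\ell_j(\theta)=(x_j^T\theta)^2/2$, where the $x_j$ are i.i.d.\ uniform on $\{a\ee_1,\dots,a\ee_d\}$ and $d\geq n^3$.
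Then (A1) and (A2) hold with $\kappa=R=a^2$, and $\Pb(G)\geq1-1/n$. On $G$, all leverages equal $H=a^2/(1+a^2)>1/2$ and
\[
AV_i^{(mix)}\geq n^{2-1/H-o(1)}\qquad\hbox{as }n\to\infty\,.
\]
\end{proposition}
For $H$ close to one this is nearly the factor $n$ paid by refitting, while the first bound in \eqref{eq:costs} does not grow with $n$.

\section{Lower bounds}\label{sec:lower}
The results of this section apply to all algorithms in the sense of Definition \ref{def:query}. These include importance sampling, bridge sampling and sequential Monte Carlo driven by gradient-based MCMC. The algorithm may know the family from which the problem is taken, and computation between queries is free.

\subsection{Linear regression with Gaussian design}
The exponent of $\eps$ in \eqref{eq:costs} cannot be improved even in the simplest model.
\begin{theorem}\label{thm:lin}
There are absolute constants $a,c>0$ and $n_0$ such that the following holds for $d=n\geq n_0$.
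Let $V=0$ and $\ell_j(\theta)=(x_j^T\theta)^2/2$, with $x_j$ i.i.d.\ $N(0,a^2\I_n/n)$, so that (A1) and (A2) hold with $\kappa=R=1$.
Then the output $(\check\mu_i)_{i=1}^n$ of any algorithm of cost at most $n/4$ satisfies
\[
\frac1n\sum_{i=1}^n\E\big[\one_G(\check\mu_i-\mu_i)^2\big]\geq\frac cn\,.
\]
The same is true if $\mu_i$ is replaced by the in-sample density $\int e^{-\ell_i(\theta)}p(\theta|z)d\theta$.
\end{theorem}
Taking $n$ of order $\eps^{-2}$ shows that any dimension-free guarantee requires a cost of order $\eps^{-2}$.
The last statement gives a precise sense to the phrase ``the cost of one fit''.
For bounded $\kappa$ and $R$, our estimator is within a logarithmic factor of the minimax cost of computing the fitted predictive densities of the full posterior.

\subsection{Fixed versus sampled data}
We now show that both rates in \eqref{eq:costs} are necessary for every $n$, with constants $\kappa$ and $R$ of polylogarithmic size.
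\begin{theorem}\label{thm:fixed}
There are absolute constants $c>0$ and $m_0$ such that, for all $n\geq1$ and $m\geq m_0$, there exist two finite families of logistic regression problems satisfying (A1), with the following properties.\\
(a) The first family satisfies (A3) with $\kappa=R=\log^2(nm)$. An algorithm whose cost is at most $nm/2$ on every member has $n^{-1}\sum_i\E[(\check\mu_i-\mu_i)^2]\geq c/m$ on some member.
The full posteriors of all members are within total variation distance $O(m^{-2})$ of one explicit product distribution.\\
(b) The second family has i.i.d.\ data and satisfies (A2) with $\kappa=R=\log_2(20n)\log^2m$. An algorithm whose cost is at most $m/20$ on every member has $n^{-1}\sum_i\E[\one_G(\check\mu_i-\mu_i)^2]\geq c/m$ on some member.
\end{theorem}
With $m$ of order $\eps^{-2}$, this completes the table of Section \ref{sec:intro}.
In part (a), the model can be fitted to the required accuracy with no queries at all, and yet LOO-CV needs order $\eps^{-2}$ queries for each observation.

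The members of the first family differ only in the prior. Each LOO posterior visits a region that the other posteriors avoid, and the prior is perturbed in these regions in such a way that one query sees at most one perturbation.
If the observations are randomly permuted, they become exchangeable and satisfy all the moment bounds of (A2), while the problem stays equally hard.
Thus independence in Theorem \ref{thm:main}(a) cannot be weakened to finite exchangeability.

\section{Extensions}\label{sec:ext}
Theorem \ref{thm:main} holds for every admissible $\varphi$, and the draws do not depend on $\varphi$.
The same runs therefore give LOO class probabilities in logistic and probit regression, hence Brier scores, and LOO probability integral transforms for Gaussian likelihoods.

The matrices $M(z)$ may have any rank, so $z_j$ can be a whole group of observations. The results then apply to leave-one-group-out cross-validation with independent groups.
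In particular, under (A2) and for $r$ dividing $n$, one can split the sample into $n/r$ prescribed groups of size $r$. The groups satisfy (A2) with the same $\kappa$ and with $rR$ in place of $R$.
All leave-$r$-out predictions for that partition are thus obtained at the first cost in \eqref{eq:costs}, with $R$ replaced by $rR$.

\section{Discussion}\label{sec:disc}
For well-conditioned log-concave models and i.i.d.\ data, all $n$ LOO predictive densities can be computed at the Monte Carlo rate, up to logarithms, with no dependence on $n$ or $d$.
For arbitrary data, a factor $n$ is unavoidable.

These results have limits.
The powers of $\kappa$ and of the logarithm are not claimed to be optimal, the numerical constants are conservative, and we report no experiments.
The constant $\kappa$ compares the curvature of the likelihood with that of the prior. It is large when $n\gg d$ or when the design has a few dominant directions, and it would be useful to exploit the curvature supplied by the data in those cases.
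The lower bounds do not constrain methods that use algebraic structure beyond queries, such as conjugate formulae.
Our bounds on $\hat\psi$ ignore cancellation between its terms, so the score alone may be cheaper than the full vector.
Finally, the proofs use convexity in an essential way, and hierarchical or heavy-tailed priors remain open.

\newpage
\begin{center}{\Large\bf Supplementary material}\end{center}
\renewcommand\thesection{S.\arabic{section}}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Implementation details}\label{sec:impl}
The process $\xi$ is needed only at the Poisson times of the two coupled runs and at time $0$.
It is simulated exactly by drawing its first value from $N(0,\I_d)$ and then using $\xi(t+s)=e^{-s}\xi(t)+(1-e^{-2s})^{1/2}\zeta$, with a fresh $\zeta\sim N(0,\I_d)$ at each step.
The points at which $g_0,\dots,g_k$ are evaluated are partial sums along one path.
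Hence computing $\hat\mu_1,\dots,\hat\mu_n$ takes, in expectation, $O(n+d)$ further operations per query. A run of depth $k$ stores $O(2^k)$ vectors.
The procedure depends on $\kappa$ and $L$ but not on $R$, and it needs no warm start.

\section{Proofs}\label{sec:proofs}
We call a differentiable convex function $f$ \emph{$\beta$-smooth} if $f(\theta+u)\leq f(\theta)+u^T\nabla f(\theta)+\beta|u|^2/2$ for all $\theta$ and $u$.
By \citet[Theorem 2.1.5]{nesterov}, this is equivalent to $\nabla f$ being $\beta$-Lipschitz, and it implies
\begin{equation}\label{eq:coco}
|\nabla f(\theta)-\nabla f(\theta')|^2\leq\beta\,(\theta-\theta')^T(\nabla f(\theta)-\nabla f(\theta'))\,.
\end{equation}
If also $f\geq0$, then taking $u=-\nabla f(\theta)/\beta$ gives
\begin{equation}\label{eq:selfb}
|\nabla f|^2\leq2\beta f\,.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sampler}}
\begin{lemma}\label{lem:self}
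Under (A1), for any observation $z$ and any $\theta,\theta'$,
\[
\ell(z,\theta')\leq2\ell(z,\theta)+\|\theta'-\theta\|_{M(z)}^2\qquad\hbox{and}\qquad|e^{-\ell(z,\theta')}-e^{-\ell(z,\theta)}|\leq\|\theta'-\theta\|_{M(z)}\,.
\]
\end{lemma}
\begin{proof}
Omit $z$ and put $u=\theta'-\theta$. The polynomial $t\mapsto\ell(\theta)+t\,u^T\nabla\ell(\theta)+t^2\|u\|_M^2/2$ is non-negative, so $(u^T\nabla\ell(\theta))^2\leq2\ell(\theta)\|u\|_M^2$.
Using (A1) again, $\sqrt{\ell(\theta')}\leq\sqrt{\ell(\theta)}+\|u\|_M/\sqrt2$.
Squaring gives the first claim. The second follows by symmetry in $\theta$ and $\theta'$, because $s\mapsto e^{-s^2}$ is $1$-Lipschitz.
\end{proof}

Let $U$ be $1$-strongly convex with Lipschitz gradient, and let $T\geq0$. The \emph{Langevin path of $U$ started at $-T$} is the solution $X$ of
\begin{equation}\label{eq:path}
\frac{d}{dt}(X-\xi)=\xi-\nabla U(X)\,,\qquad X(-T)=\xi(-T)\,.
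\end{equation}
It satisfies $dX=-\nabla U(X)dt+\sqrt2\,dW$. The path of $|\theta|^2/2$ is $\xi$ itself.
We write $X_A$ for the path of $U_A$. It is well defined for every dataset, and it depends only on $\xi$ and $(z_j)_{j\notin A}$.

\begin{lemma}\label{lem:stab}
Let $f\geq0$ be convex with Lipschitz gradient. Let $X$ and $X'$ be the paths of $U$ and $U+f$ started at $-T$, and put $\Delta=X'-X$. For $t\in[-T,0]$,
\begin{align}
|\Delta(t)|^2&\leq2\int_{-T}^te^{2(s-t)}f(X(s))\,ds\,,\label{eq:st1}\\
|\Delta(t)|^2&\leq\int_{-T}^te^{s-t}|\nabla f(X'(s))|^2ds\,.\label{eq:st2}
\end{align}
If $U$ and $f$ are both $\beta$-smooth, then also
\begin{equation}\label{eq:st3}
\int_{-T}^0e^s\,|\nabla(U+f)(X'(s))-\nabla U(X(s))|^2ds\leq4\beta\int_{-T}^0e^sf(X(s))\,ds\,.
\end{equation}
\end{lemma}
\begin{proof}
Put $u=\nabla U(X')-\nabla U(X)$ and $v=\nabla f(X')$. Then $\Delta(-T)=0$ and
\[
\frac d{dt}|\Delta|^2=-2\Delta^Tu-2\Delta^Tv\,.
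\]
Strong convexity gives $\Delta^Tu\geq|\Delta|^2$, and convexity of $f$ gives $-\Delta^Tv\leq f(X)-f(X')$.
So the derivative is at most $-2|\Delta|^2+2f(X)$, which yields \eqref{eq:st1}.
It is also at most $-|\Delta|^2+|v|^2$, which yields \eqref{eq:st2}.
In the $\beta$-smooth case, $2\Delta^Tu\geq|\Delta|^2+|u|^2/\beta$ by \eqref{eq:coco}, and $2f(X')\geq|v|^2/\beta$ by \eqref{eq:selfb}. Therefore
\[
\frac d{dt}|\Delta|^2+|\Delta|^2+\frac{|u+v|^2}{2\beta}\leq2f(X)\,.
\]
Multiplying by $e^t$ and integrating gives \eqref{eq:st3}.
\end{proof}

Apply \eqref{eq:st1} with $U=|\theta|^2/2$ and $f=V+\sum_{j\notin A}\ell_j$. Under either (A2) or (A3) we obtain
\begin{equation}\label{eq:near}
\E|X_A(t)-\xi(t)|^2\leq2nR\qquad\hbox{for all }A,\ T\geq0\hbox{ and }t\in[-T,0]\,.
\end{equation}
To treat the two assumptions together, we use the following notation for non-negative random variables $Y_i$ indexed by the held-out observation:
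\begin{align*}
\hbox{under (A2):}\quad&\langle Y_i\rangle=\E[\one_{G_i}Y_i]\ \hbox{ for a fixed }i\,,&&\rho=4\kappa R\,;\\
\hbox{under (A3):}\quad&\langle Y_i\rangle=n^{-1}\textstyle\sum_{i=1}^n\E[Y_i]\,,&&\rho=16\kappa^3R\,.
\end{align*}
In both cases $\langle\cdot\rangle$ is the integral against a measure of mass at most one, under which $G_i$ holds.

\begin{lemma}\label{lem:held}
For all $l\geq0$, $T\geq0$ and $t\in[-T,0]$,
\[
\Big\langle\sum_{j\in A_l(i)\setminus\{i\}}\ell_j\big(X_{A_l(i)}(t)\big)\Big\rangle\leq\rho\,n\,2^{-l}\,.
\]
\end{lemma}
\begin{proof}
Assume (A2) and let $j\in A$. Then $z_j$ is independent of $X_A(t)-\xi(t)$. By Lemma \ref{lem:self} and \eqref{eq:near},
\begin{equation}\label{eq:risk}
\E[\ell_j(X_A(t))]\leq2R+\frac\kappa n\,\E|X_A(t)-\xi(t)|^2\leq4\kappa R\,.
\end{equation}
The claim follows from \eqref{eq:foldsize}.

Assume (A3). Write $\ell_A=\sum_{j\in A}\ell_j$, which is $\kappa$-smooth, and let $\sum_A$ run over the non-empty folds of level $l$.
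By Lemma \ref{lem:self} and \eqref{eq:near}, at every time $s$,
\[
\sum_A\E[\ell_A(X_\emptyset(s))]\leq2nR+2\kappa nR\leq4\kappa nR\,.
\]
Apply \eqref{eq:st2} with $U=U_A$ and $f=\ell_A$, so that $X'=X_\emptyset$. Together with \eqref{eq:selfb}, this gives $\sum_A\E|X_\emptyset(t)-X_A(t)|^2\leq8\kappa^2nR$.
By Lemma \ref{lem:self} again,
\[
\sum_A\E[\ell_A(X_A(t))]\leq8\kappa nR+8\kappa^3nR\leq\rho n\,.
\]
The quantity to be bounded equals $n^{-1}\sum_A(|A|-1)\E[\ell_A(X_A(t))]$, and \eqref{eq:foldsize} concludes the proof.
\end{proof}

The next lemma controls the discretisation error, and it is the core of the argument.
Given $i$ and $k$, let $T=k+1$. Put $U_{-1}=|\theta|^2/2$ and $U_l=U_{A_l(i)}$ for $0\leq l\leq k$, and let $X_l$ be the path of $U_l$ started at $-T$.
Put $f_l=U_l-U_{l-1}$. Thus $f_0=V$, and for $l\geq1$ the function $f_l$ is the sum of the $\ell_j$ over $j\in A_{l-1}(i)\setminus A_l(i)$.

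\begin{lemma}\label{lem:disc}
Assume (A1) and fix a dataset in $G_i$. With expectations taken over the random numbers only,
\[
\E|\theta_i^{(k)}-X_k(0)|^2\leq F:=2^{-k}\sum_{l=0}^k2^l\int_{-T}^0e^t\,\E[f_l(X_{l-1}(t))]\,dt\,.
\]
\end{lemma}
\begin{proof}
On $G_i$, all the $U_l$ and $f_l$ are $\beta$-smooth with $\beta=3\kappa$, and $h\beta=2^{-k}/144$.
Let $\vartheta_l(t)=\xi(t)+\sum_{m=0}^l\delta_{m,\,i\bmod2^m}(t)$ be the state of the sampler along the path of $i$. Then $\vartheta_{-1}=X_{-1}=\xi$ and $\vartheta_k(0)=\theta_i^{(k)}$.
Define
\begin{gather*}
\eta_l=\vartheta_l-X_l\,,\qquad r_l=\nabla U_l(\vartheta_l)-\nabla U_l(X_l)\,,\qquad c_l=\eta_l^Tr_l\,,\\
D_l=\nabla U_l(\vartheta_l)-\nabla U_{l-1}(\vartheta_{l-1})\,,\qquad D_l^*=\nabla U_l(X_l)-\nabla U_{l-1}(X_{l-1})\,.
\end{gather*}
Here $r_{-1}=0$ and $c_{-1}=0$. By strong convexity and \eqref{eq:coco},
\begin{equation}\label{eq:cl}
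|\eta_l|^2\leq c_l\,,\qquad|r_l|^2\leq\beta c_l\,,\qquad D_l=D_l^*+r_l-r_{l-1}\,.
\end{equation}
The suprema over $[-T,0]$ of all these processes have finite moments of every order.
Indeed, the gradients grow linearly, so an update multiplies $1+\sup_t|\xi(t)|+\max_m|\delta_{m,\,i\bmod2^m}|$ by at most a constant, and the number of updates is Poisson and independent of $\xi$. For the $X_l$ the claim follows from Gr\"onwall's inequality.

Between Poisson times $\vartheta_l-\xi$ is constant, so \eqref{eq:path} gives $\frac d{dt}\eta_l=\nabla U_l(X_l)-\xi$.
At a Poisson time, $\eta_l$ jumps by $-hY_l$, where
\[
Y_l=\sum_{m=0}^l2^m\,\one\{J\equiv i\bmod2^m\}\,D_m
\]
is evaluated just before the jump.
Write $\E_J$ for the average over $J$. The $m$-th event has probability $2^{-m}$, so $\E_J[Y_l]=\sum_{m\leq l}D_m=\nabla U_l(\vartheta_l)-\xi$.
Jumps occur at rate $1/h$, and the compensation formula gives
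\begin{align}
\frac d{dt}\E|\eta_l|^2
&=\E\Big[2\eta_l^T(\nabla U_l(X_l)-\xi)+h^{-1}\E_J\big[-2h\,\eta_l^TY_l+h^2|Y_l|^2\big]\Big]\nonumber\\
&=\E\big[-2c_l+h\,\E_J|Y_l|^2\big]\,.\label{eq:gen}
\end{align}
The events defining $Y_l$ are nested. Since $2^{\min(m,m')}=2^{-|m-m'|/2}2^{m/2}2^{m'/2}$ and $\sum_{q\in\mathbb Z}2^{-|q|/2}<6$, we get
\[
\E_J|Y_l|^2=\sum_{m,m'\leq l}2^{\min(m,m')}D_m^TD_{m'}\leq6\sum_{m=0}^k2^m|D_m|^2\leq18\sum_{m=0}^k2^m\big(|D_m^*|^2+\beta c_m+\beta c_{m-1}\big)\,,
\]
where the last step uses \eqref{eq:cl}.

Write $\mathcal I(Y)=\int_{-T}^0e^t\E[Y(t)]dt$ and $c^*=\max_{l\leq k}\mathcal I(c_l)<\infty$.
By \eqref{eq:gen} and $|\eta_l|^2\leq c_l$, the derivative of $e^t\E|\eta_l|^2$ is at most $e^t\E[-c_l+h\E_J|Y_l|^2]$. Integrating, and using $\eta_l(-T)=0$,
\[
\E|\eta_l(0)|^2+\mathcal I(c_l)\leq18h\sum_{m=0}^k2^m\mathcal I(|D_m^*|^2)+18h\beta\,2^{k+2}c^*\,.
\]
By \eqref{eq:st3}, $\mathcal I(|D_m^*|^2)\leq4\beta\,\mathcal I(f_m(X_{m-1}))$. As $h\beta=2^{-k}/144$, the right-hand side is at most $F/2+c^*/2$.
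Maximising over $l$ gives $c^*\leq F$, and then $\E|\eta_k(0)|^2\leq F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampler}]
Let $X^{[T]}$ be the path of $U_{\{i\}}$ started at $-T$.
By strong convexity, two solutions of the differential equation in \eqref{eq:path} approach each other at rate one. So for $T'>T$, \eqref{eq:near} gives
\[
\E|X^{[T']}(0)-X^{[T]}(0)|^2\leq e^{-2T}\,\E|X^{[T']}(-T)-\xi(-T)|^2\leq2nRe^{-2T}\,.
\]
Hence $X^{[T]}(0)$ converges along the integers, almost surely and in $L^2$, to a function $\theta_i^*$ of $\xi$ and $z_{-i}$, and
\begin{equation}\label{eq:burn}
\E|X^{[T]}(0)-\theta_i^*|^2\leq2nRe^{-2T}\,.
\end{equation}
Given the data, $X^{[T]}(0)$ is distributed as the Langevin diffusion for $p(\theta|z_{-i})$ at time $T$, started from $N(0,\I_d)$.
This diffusion converges in law to its invariant distribution, so $\theta_i^*$ has the required law.

Now take $T=k+1$ and split
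\[
\theta_i^{(k)}-\theta_i^*=\big(\theta_i^{(k)}-X_k(0)\big)+\big(X_k(0)-X^{[T]}(0)\big)+\big(X^{[T]}(0)-\theta_i^*\big)\,.
\]
We have $\langle f_l(X_{l-1}(t))\rangle\leq2\rho n2^{-l}$. For $l\geq1$ this follows from Lemma \ref{lem:held} at level $l-1$, and for $l=0$ from $\E[V(\xi_0)]\leq nR$.
Lemma \ref{lem:disc} thus gives
\[
\langle|\theta_i^{(k)}-X_k(0)|^2\rangle\leq2\rho n(k+1)2^{-k}\,.
\]
For the second term, apply \eqref{eq:st1} with $U=U_k$ and $f=\sum_{j\in A_k(i)\setminus\{i\}}\ell_j$. Lemma \ref{lem:held} then gives $\langle|X_k(0)-X^{[T]}(0)|^2\rangle\leq\rho n2^{-k}$.
By \eqref{eq:burn}, the third term satisfies the same bound as the second.
Since $(\sqrt2+2)^2<12$, Minkowski's inequality yields
\[
\langle|\theta_i^{(k)}-\theta_i^*|^2\rangle\leq12\,\rho\,n\,(k+1)2^{-k}\,,
\]
which is the claim in both cases.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:log} and Proposition \ref{prop:mix}}
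\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:runcost}, one replicate at level $k$ costs at most $\frac32\cdot433\,\kappa(k+1)^22^k$. Multiplying by $S_k$ and summing over $k$ gives the bound on the cost.

Put $\Delta=\theta_i^{(k)}-\theta_i^*$.
Under (A2), the pair $(\one_{G_i},\Delta)$ is independent of $z_i$ by Remark \ref{rmk:indep} and Theorem \ref{thm:sampler}, so $\langle\Delta^TM_i\Delta\rangle\leq(\kappa/n)\langle|\Delta|^2\rangle$.
Under (A3) we use $M_i\preceq\kappa\I_d$.
Admissibility and Theorem \ref{thm:sampler} then give
\begin{equation}\label{eq:strong}
\big\langle(\varphi(z_i,\theta_i^{(k)})-\varphi(z_i,\theta_i^*))^2\big\rangle\leq\Gamma(k+1)2^{-k}\,,
\end{equation}
with $\Gamma=48\kappa^2R$ under (A2) and $\Gamma=192n\kappa^4R$ under (A3).
The two runs that define $Z_{i,k}$ share $\xi$, and hence $\theta_i^*$. So for $k\geq1$,
\[
\langle Z_{i,k}^2\rangle\leq2\Gamma(k+1)2^{-k}+2\Gamma k2^{1-k}\leq6\Gamma(k+1)2^{-k}\,.
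\]
The last bound also holds for $k=0$, because $|Z_{i,0}|\leq1$.

Given the data, the mean of $\hat\mu_i(\varphi)$ telescopes to that of $\varphi(z_i,\theta_i^{(L)})$, while $\mu_i(\varphi)$ is the mean of $\varphi(z_i,\theta_i^*)$.
The conditional bias-variance decomposition and \eqref{eq:strong} give
\[
\big\langle(\hat\mu_i(\varphi)-\mu_i(\varphi))^2\big\rangle\leq\Gamma(L+1)2^{-L}+\sum_{k=0}^L\frac{6\Gamma(k+1)2^{-k}}{(L+1)2^{L-k}}\leq7\Gamma(L+1)2^{-L}\,.
\]
Since $G\subseteq G_i$, this proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
\emph{Part (a).}
If $\mu_i\geq\tau$ and $|\hat\mu_i-\mu_i|\leq s\tau/2$, then $|\tilde\mu_i/\mu_i-1|\leq s/2$, and so $|\log\tilde\mu_i-\log\mu_i|\leq s$. Chebyshev's inequality gives the first bound.
By \eqref{eq:burn} with $T=0$, the argument of \eqref{eq:risk} gives $\E[\ell_i(\theta_i^*)]\leq4\kappa R$.
Jensen's inequality then yields $\E[-\log\mu_i]\leq4\kappa R$, and Markov's inequality gives the second bound.

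\emph{Part (b).}
For $u\in(0,1]$ and $v\in[\eps,1]$ we have
\begin{equation}\label{eq:logineq}
u\,|\log v-\log u|\leq\log(e/\eps)\,|v-u|\,.
\end{equation}
For $v\geq u$ this follows from $\log x\leq x-1$. For $v<u$, write $u\log(u/v)=(u-v)\log(u/v)+v\log(u/v)$, and bound the two terms by $(u-v)\log(1/\eps)$ and $u-v$.

For a fixed response value $y$, let $\mu_i^y$, $\hat\mu_i^y$ and $\tilde\mu_i^y$ be the target, the estimator and its projection for the admissible function $\varphi(z_i,\theta)=e^{-\ell((x_i,y),\theta)}$.
Given $\theta_0$, the data are i.i.d.\ and satisfy (A2) with $R+\E[\ell_1(\xi_0)|\theta_0]$ in place of $R$. This constant has mean at most $2R$.
The estimator does not depend on $R$, and the bound in Theorem \ref{thm:main}(a) is linear in $R$, so $\E[\one_G(\hat\mu_i^y-\mu_i^y)^2]\leq2\eps^2$.
Projection increases the error by at most $\eps$. Hence $\E[\one_G|\tilde\mu_i^y-\mu_i^y|]\leq3\eps$.

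Condition on $x_i$, $z_{-i}$ and the random numbers. These determine $G$, $\mu_i^y$ and $\tilde\mu_i^y$, and the conditional $\lambda$-density of $y_i$ is $y\mapsto\mu_i^y$.
By \eqref{eq:logineq}, for any measurable set $\mathcal Y$,
\begin{align*}
\E\big[\one_G\one\{y_i\in\mathcal Y\}|\log\tilde\mu_i-\log\mu_i|\big]
&=\int_{\mathcal Y}\E\big[\one_G\,\mu_i^y\,|\log\tilde\mu_i^y-\log\mu_i^y|\big]\lambda(dy)\\
&\leq3\lambda(\mathcal Y)\,\eps\log(e/\eps)\,.
\end{align*}
For binary responses, $\lambda$ is the counting measure on $\mathcal Y=\{0,1\}$, and summing over $i$ gives the claim.

For linear regression, $\lambda$ is Lebesgue measure divided by $\sqrt{2\pi}$. Take $\mathcal Y=\{y:y^2\leq4(1+\kappa)\log(e/\eps)\}$ and condition on covariates for which $G$ holds.
Then $y_i\sim N(0,1+|x_i|^2)$ with $|x_i|^2\leq\kappa$, so $y_i\notin\mathcal Y$ has probability at most $\eps^2$.
Also $-\log\mu_i\leq\frac12\log(1+\kappa)+\frac12\zeta^2$, where $\zeta\sim N(0,1)$ is the standardized LOO residual.
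Since $|\log\tilde\mu_i-\log\mu_i|\leq\log(1/\eps)-\log\mu_i$, the Cauchy--Schwarz inequality bounds the contribution of $y_i\notin\mathcal Y$ by $\eps(\log(e/\eps)+\frac12\log(1+\kappa))$.
Adding the two contributions and summing over $i$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
With $M_j=x_jx_j^T$, we have $n\E[M_j]=a^2(n/d)\I_d$ and $\E[\ell_j(\xi_0)]=a^2/2$. The event $G$ occurs exactly when the $x_j$ are distinct, which has probability at least $1-n^2/d$.
On $G$ the posterior is a product measure, and
\[
w_j:=\frac{p(\theta|z_{-j})}{p(\theta|z)}=\sqrt{1-H}\,\exp(H\zeta_j^2/2)\,,
\]
where the $\zeta_j=x_j^T\theta/\sqrt H$ are i.i.d.\ standard normal under $p(\theta|z)$. Each $w_j$ has mean one, and $q_{mix}=p(\theta|z)\,n^{-1}\sum_jw_j$.
By \eqref{eq:av} and Jensen's inequality given $w_i$,
\[
AV_i^{(mix)}=\E\Big[\frac{(w_i-1)^2}{n^{-1}\sum_jw_j}\Big]\geq\E\Big[\frac{(w_i-1)^2}{1+w_i/n}\Big]\geq\frac{(n-1)^2}2\,\Pb(w_i\geq n)\,.
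\]
The last step uses that $(w-1)^2/(1+w/n)$ is increasing for $w\geq1$. The Gaussian tail gives $\Pb(w_i\geq n)=n^{-1/H+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}
We use two standard facts. If $Z$ is an $n\times n$ matrix of i.i.d.\ standard normal entries, then $\Pb(\|Z\|_{op}>2\sqrt n+t)\leq e^{-t^2/2}$ \citep[Theorem II.13]{davidson}.
Also $\var f(Z)\leq\E\|\nabla f(Z)\|_F^2$ for continuously differentiable $f$ \citep[Theorem 3.20]{blm}.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $X$ have rows $x_j^T$. We first show that the squared row norms are hard to estimate.
The answer to a query at $(\theta,\omega)$ is determined by the two products $X\theta$ and $X^Tu$, where $u_j=\omega_j(X\theta)_j$.
Let $N$ be the number of queries. Let $\mathcal T$ be generated by the random numbers of the algorithm and by these products for the first $\min(N,\lfloor n/2\rfloor)$ queries.
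Let $Q$ and $P$ be the projections onto the orthogonal complements of the corresponding vectors $\theta$ and $u$, respectively. Both have rank at least $n/2$.

Each product is a linear function of $X$, chosen on the basis of earlier ones. By induction and Gaussian conditioning, $X-PXQ$ is $\mathcal T$-measurable and, given $\mathcal T$, the matrix $PXQ$ is distributed as $P\tilde XQ$ with $\tilde X$ an independent copy of $X$.
So $x_i$ is conditionally Gaussian with covariance $\Sigma_i=a^2P_{ii}Q/n$, and
\[
\frac1n\sum_i\var(|x_i|^2\,|\,\mathcal T)\geq\frac1n\sum_i2\tr(\Sigma_i^2)\geq\frac{a^4}n\cdot\frac1n\sum_iP_{ii}^2\geq\frac{a^4}{4n}\,.
\]
The event $\{N\leq n/2\}$ belongs to $\mathcal T$ and has probability at least $1/2$. On this event the output is $\mathcal T$-measurable.
Therefore any outputs $t_1,\dots,t_n$ satisfy
\begin{equation}\label{eq:rows}
\frac1n\sum_i\E[(t_i-|x_i|^2)^2]\geq\frac{a^4}{8n}\,.
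\end{equation}

Next we pass to the leverages $H_{ii}=1-K_{ii}$, where $K=(\I_n+XX^T)^{-1}$.
The function $r_i(X)=|x_i|^2-H_{ii}$ has gradient $2(\ee_i\ee_i^T-K\ee_i\ee_i^TK)X$.
Since $|K\ee_i|\leq1$ and $|\ee_i-K\ee_i|\leq\|X\|_{op}^2$, its Frobenius norm is at most $4\|X\|_{op}^3$.
The two facts above give $\var(r_i)\leq16(a^2/n)\E\|X\|_{op}^6\leq C_1a^8/n$ for an absolute constant $C_1$.
Given estimates $\check H_i$ of the $H_{ii}$, apply \eqref{eq:rows} to $t_i=\check H_i+\E[r_i]$. If $a\leq1/3$ is a small enough absolute constant, the triangle inequality gives
\[
\Big(\frac1n\sum_i\E[(\check H_i-H_{ii})^2]\Big)^{1/2}\geq\frac{a^2}{\sqrt{8n}}-\frac{\sqrt{C_1}\,a^4}{\sqrt n}\geq\frac{a^2}{4\sqrt n}\,.
\]

Finally, $x_i^T\theta$ is centred Gaussian, with variance $H_{ii}$ under $p(\theta|z)$ and $H_{ii}/(1-H_{ii})$ under $p(\theta|z_{-i})$.
So $\mu_i=(1-H_{ii})^{1/2}$, and the in-sample density is $(1+H_{ii})^{-1/2}$.
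The inverse maps, defined on $[0,1]$ and $[2^{-1/2},1]$ respectively, are $6$-Lipschitz.
Projecting $\check\mu_i$ onto the relevant interval and inverting gives an estimate $\check H_i\in[0,1]$ whose error is at most six times that of $\check\mu_i$.
As $a\leq1/3$, we have $\Pb(G^c)=\Pb(\|X\|_{op}>1)\leq e^{-n/2}$.
The quantity in the theorem is thus at least $(a^4/(16n)-e^{-n/2})/36$, which exceeds $c/n$ for a suitable $c>0$ and all large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
We first build a smooth convex function that stores $nm$ bits and reveals at most one of them at any point.
For $j\leq n$, $r\leq m$ and $w\in\R^{n+m}$, put
\[
\chi_{jr}(w)=\frac{w_j+w_{n+r}}{\sqrt2}-\frac{\sqrt3}2|w|\,,\qquad \mathcal C_{jr}=\{w:\chi_{jr}(w)>0\}\,.
\]
Each $\mathcal C_{jr}$ is an open convex cone of half-angle $30^\circ$ around $\ee_j+\ee_{n+r}$. Distinct axes form angles of at least $60^\circ$, so the cones are disjoint. Moreover,
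\begin{equation}\label{eq:face}
w\notin\mathcal C_{jr}\qquad\hbox{if }w_j=0\hbox{ or }w_{n+r}=0\,.
\end{equation}
For $B\in\{0,1\}^{n\times m}$ define
\[
\Phi_B(w)=\tfrac12|w|^2+\sum_{j,r}B_{jr}\,\chi_{jr}(w)_+^2\,.
\]
Positive parts of vectors are taken coordinatewise.

\begin{lemma}\label{lem:gadget}
The function $y\mapsto\Phi_B(y_+)$ is convex and $\frac32$-smooth, and it lies between $0$ and $|y_+|^2$. Its value and gradient at $y$ depend on at most one entry of $B$, whose position is determined by $y$.
\end{lemma}
\begin{proof}
Each $(\chi_{jr})_+^2$ is continuously differentiable, and it vanishes with its gradient outside $\mathcal C_{jr}$.
Inside $\mathcal C_{jr}$, writing $\chi=\chi_{jr}$, its Hessian is
\[
2\nabla\chi\nabla\chi^T-\frac{\sqrt3\,\chi}{|w|}\Big(\I-\frac{ww^T}{|w|^2}\Big)\,,\qquad\hbox{where}\quad|\nabla\chi|^2\leq\frac14\quad\hbox{and}\quad0<\frac{\sqrt3\,\chi}{|w|}\leq\sqrt3-\frac32<\frac14\,.
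\]
A line meets each cone in an interval. So along any line with unit direction, $\Phi_B$ is $C^1$ and piecewise $C^2$, with second derivative in $[3/4,3/2]$.
Hence $\Phi_B$ is convex and $\frac32$-smooth, and $\Phi_B(w)\leq|w|^2$.

On the non-negative orthant, the same bound on $\chi/|w|$ gives $\partial_k\Phi_B(w)\geq\frac34w_k\geq0$. By \eqref{eq:face}, we also have $\partial_k\Phi_B(w)=0$ when $w_k=0$.
The first fact shows that $y\mapsto\Phi_B(y_+)$ is convex.
The second shows that its partial derivatives exist everywhere and form the vector $\nabla\Phi_B(y_+)$, which is $\frac32$-Lipschitz in $y$.
The last claim holds because the cones are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\emph{Part (a).}
Let $m\geq21$, and let $\zeta\sim N(0,1)$, with density $\phi$. Define $q$ by $\Pb(\zeta>q)=1/m$, so that $1\leq q^2\leq2\log m$.
Write $\theta=(s,t)\in\R^n\times\R^m$, put $b=2\log(nm)$, and set
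\[
\ell_j(\theta)=\log(1+e^{bs_j})\,,\qquad V_B(\theta)=\Phi_B(u,v)\,,\qquad u_j=(s_j-1)_+\,,\quad v_r=q\,(t_r-q)_+\,.
\]
We check the assumptions with $\kappa=R=\log^2(nm)$.
Taking $M_j=\frac14b^2\ee_j\ee_j^T$ gives $\sum_jM_j\preceq\kappa\I_d$, and $\E[\ell_j(\xi_0)]\leq\log2+b\leq R$.
By Lemma \ref{lem:gadget}, $V_B$ is convex and $\frac32q^2$-smooth, and $\frac32q^2\leq\kappa$.
Since $\Pb(\zeta>q+x)\leq e^{-qx}/m$ for $x\geq0$, we have $\E|v|^2\leq2$ under $N(0,\I_d)$. So $\E[V_B(\xi_0)]\leq n+2\leq nR$.

Next we relate $\mu_i$ to the row mean $\bar B_i=m^{-1}\sum_rB_{ir}$.
Let $\nu$ be the product distribution under which each $s_j$ has density $2\phi(s)/(1+e^{bs})$ and each $t_r$ is standard normal. Let $\nu_i$ be the same, except that $s_i$ is standard normal. Then
\[
\mu_i=\frac{\E_\nu[e^{-V_B}]}{2\,\E_{\nu_i}[e^{-V_B}]}\,.
\]
We have $\nu(s_j>1)\leq e^{-b}=(nm)^{-2}$.
So, outside events of probability at most $m^{-2}$, we have $u=0$ under $\nu$, and $(u,v)=w^i:=(u_i\ee_i,v)$ under $\nu_i$.
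By \eqref{eq:face}, the point $(0,v)$ lies in no cone, and $w^i$ can lie only in one of $\mathcal C_{i1},\dots,\mathcal C_{im}$. Since the cones are disjoint,
\[
e^{-\Phi_B(w^i)}=e^{-|w^i|^2/2}\Big(1-\sum_rB_{ir}\big(1-e^{-\chi_{ir}(w^i)_+^2}\big)\Big)\,.
\]
By symmetry in $r$, it follows that
\[
|\E_\nu[e^{-V_B}]-\alpha_0|\leq m^{-2}\,,\qquad|\E_{\nu_i}[e^{-V_B}]-(\alpha_1-\gamma\bar B_i)|\leq m^{-2}\,,
\]
where the constants
\[
\alpha_0=\E_\nu[e^{-|v|^2/2}]\,,\quad\alpha_1=\E_{\nu_i}[e^{-|w^i|^2/2}]\,,\quad\gamma=m\,\E_{\nu_i}\big[e^{-|w^i|^2/2}\big(1-e^{-\chi_{i1}(w^i)_+^2}\big)\big]
\]
do not depend on $B$ or $i$. Note that $\alpha_0\geq(1-1/m)^m\geq1/4$.

To bound $\gamma$ from below, consider the event that $u_i,v_1\in[1,2]$ and $v_r=0$ for all $r\geq2$.
On this event $|w^i|^2\leq8$ and $\chi_{i1}(w^i)\geq\sqrt2\,(3/\sqrt{10}-\sqrt3/2)>0.1$.
Since $\phi(q)/q\geq1/m$,
\[
\nu_i(1\leq v_1\leq2)\geq q^{-1}\phi(q+2/q)\geq e^{-4}/m\,.
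\]
The event therefore has probability at least $\Pb(2\leq\zeta\leq3)\,e^{-4}/(4m)$, and $\gamma$ is bounded below by a positive absolute constant.
Combining these bounds, we have $\mu_i\in[1/10,1]$ and
\begin{equation}\label{eq:decode}
|\bar B_i-\Psi(\mu_i)|\leq C_2m^{-2}\,,\qquad\Psi(x)=\gamma^{-1}\Big(\alpha_1-\frac{\alpha_0}{2x}\Big)\,,
\end{equation}
where $\Psi$ is $C_2$-Lipschitz on $[1/10,1]$ and $C_2$ is an absolute constant.

Now draw $B$ uniformly at random. At each query, reveal to the algorithm the entry of $B$, if any, on which the answer depends.
When the algorithm stops, the unrevealed entries are conditionally i.i.d.\ and uniform, and their expected number is at least $nm/2$.
Each of them adds $1/(4m^2)$ to the conditional variance of its row mean.
So any estimates of $\bar B_1,\dots,\bar B_n$ have average mean squared error at least $1/(8m)$.
Apply this to the images under $\Psi$ of the projections of the $\check\mu_i$ onto $[1/10,1]$. By \eqref{eq:decode},
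\[
C_2\Big(\frac1n\sum_i\E[(\check\mu_i-\mu_i)^2]\Big)^{1/2}\geq\frac1{\sqrt{8m}}-\frac{C_2}{m^2}\,.
\]
For large $m$ this gives the stated bound on average over $B$, and hence for some $B$.

The full posterior is proportional to $e^{-V_B}\nu$, and for $B=0$ it is a product distribution.
The functions $e^{-V_B}$ and $e^{-V_0}$ are bounded by one, have $\nu$-integrals of at least $1/5$, and agree outside an event of $\nu$-probability at most $m^{-2}$. This proves the statement on total variation.

\emph{Part (b).}
Take $n$ disjoint blocks of $1+m$ coordinates. On block $k$ place the potential of part (a) for one observation, with its own vector of bits $B^{(k)}\in\{0,1\}^m$, and let $V$ be the sum of these potentials.
Let $z_1,\dots,z_n$ be i.i.d.\ uniform block labels, and let $\ell_j$ be the logistic loss of part (a), with $b=2\log m$, on block $z_j$.
The bounds above give (A1), $n\E[M_j]\preceq\log^2(m)\,\I_d$, $\E[\ell_j(\xi_0)]\leq\log^2m$ and $\E[V(\xi_0)]\leq3n$. So (A2) holds.
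The event $G$ fails only if some block is chosen more than $\log_2(20n)$ times. The probability that some block is chosen at least $r$ times is at most $n/r!\leq2^{1-r}n$, so $\Pb(G^c)\leq1/10$.

Draw all bits uniformly and independently of $z$. Reveal $z$ to the algorithm, and at each query reveal the relevant bits, of which there is at most one per block.
Let $E_i$ be the event that $G$ holds, that at most $m/2$ queries are made, and that no other observation shares the block of $z_i$.
This event is determined by the revealed information and the random numbers of the algorithm, and $\Pb(E_i)\geq e^{-1}-\frac1{10}-\frac1{10}>\frac17$.
All posteriors factorise over the blocks, so on $E_i$ the relation \eqref{eq:decode} holds between $\mu_i$ and the mean of $B^{(z_i)}$.
On $E_i$, that mean has conditional variance at least $1/(8m)$.
Arguing as in part (a) gives $\E[\one_{E_i}(\check\mu_i-\mu_i)^2]\geq c/m$ for large $m$, after reducing $c$ if necessary.
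Averaging over $i$ and then fixing the bits completes the proof.
\end{proof}

\end{document}
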